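# The Price of Unknown Structure in Private Data Release via Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private synthetic data are meant to be analyzed as if they were real. We ask how many real records $n$ an $(\varepsilon,\delta)$-differentially private algorithm needs in order to release $m$ records that are jointly close, in total variation distance, to a real sample. The data come from a Bayesian network on $d$ binary attributes with constant in-degree $k$, bounded out-degree, and conditional probabilities bounded away from 0 and 1.

If the graph is known, then $m+\tilde O(\sqrt{md}/\varepsilon)$ records suffice. If it is unknown and $\delta\ll 1/n$, we prove that every algorithm needs
$$n=\Omega\Big(m+\min\big\{md,\ \sqrt{m\,d^{k+1}}/\varepsilon\big\}\Big).$$
For constant $\varepsilon$, we match this bound up to logarithmic factors in two settings. Given a topological order, we match it in polynomial time for all $m$ outside the range $d^{k-1}<m<d^k$. Without an order, we match it in exponential time for $m\le d^{k-1}$ and for $m\ge d^{k+1}$.

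Hence a synthetic dataset within a logarithmic factor of the input size takes $\tilde\Theta(d^{k+1})$ records when the graph is unknown, against $\tilde O(d)$ when it is known. The cost is set by the number of marginals that could have been selected, although the model uses only $d$ of them.

**Key Words and Phrases:** Differential privacy, synthetic data generation, Bayesian network, sample complexity

## 1 INTRODUCTION

Synthetic data are attractive because their users need no special tools. An analyst receives a table in the original format and runs the usual estimators and tests on it. The resulting error bars and $p$-values can be trusted if the table as a whole is distributed like a real sample.

PrivBayes, due to Zhang et al. [18], is a standard method for producing such tables in high dimensions. It privately selects a Bayesian network of low degree, measures the $d$ marginals that the network needs, and samples from the fitted model. Its authors output as many records as they were given. They reason that when the model is right, the input is itself a sample of that size from a network, so the two tables should be comparable.

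We study whether any private method can deliver such a table when the model is exactly right. There are two obstacles.

**Accumulated error.** A model fitted to $n$ records is typically at divergence about $d/n$ from the truth. This is negligible for one synthetic record, but it becomes visible after about $n/d$ of them.

**Invisible edges.** A dependence of strength below $1/\sqrt n$ cannot be detected in the input. Yet $d$ such dependences together change the distribution of a large sample. A generator must reproduce them without knowing where they are.

We show that the first obstacle can be removed at little cost, while the second has an unavoidable polynomial cost. Without privacy neither arises, since the input itself can be released.

### 1.1 Related Work

Raskhodnikova et al. [16] introduced private sampling of one record. For product distributions with bounded biases, they showed that about $\sqrt d$ records suffice, far fewer than learning requires. For unrestricted biases they proved a lower bound linear in $d$, which is why we keep probabilities away from 0 and 1. Ghazi et al. [11] treated Gaussian and product distributions. Cheu and Nayak [6] introduced the joint guarantee for $m$ records that we use, and studied unstructured finite domains and Gaussians. Sample amplification [1] is a related non-private problem. To our knowledge, this literature has not treated an unknown dependence structure.

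Private *learning* is better understood. Hypothesis selection [4] learns a network of constant in-degree from $\tilde O(d)$ records for constant $\varepsilon$, so ignorance of the graph costs only logarithmic factors. Li et al. [15] bound the error of the distribution fitted by PrivBayes. Such results control the law of one synthetic record.

We use several existing ideas. Our algorithm for known graphs is a form of data swapping [7]. For unknown graphs, we convert bits to Gaussians as in average-case reductions [2], and apply propose-test-release [8] to a stable regression estimator, in the spirit of [3]. We add Gaussian noise up to a prescribed covariance, as in [11], and use the real-versus-reference labels of noise-contrastive estimation [12]. The lower bound combines tracing [5, 10] with the second-moment method for sparse alternatives [13].

### 1.2 Our Contributions

Table 1 summarizes the results.

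**Table 1.** Real records needed for $m$ synthetic records, for the networks of Section 2.2. Here $\varepsilon$ is constant and $\delta=n^{-2}$.

| Side information | Bound on $n$ | Time | Theorem |
|---|---|---|---|
| Graph | $m+\tilde O(\sqrt{md})$ | polynomial | 3.1 |
| Order | $\tilde O\big(m+\min\{md,\sqrt{(m+d^k)d^{k+1}}\}\big)$ | polynomial | 4.4 |
| None | $\tilde O\big(\min\{md,\ m+d^{k+1}\}\big)$ | exponential | 5.1 |
| Order or none | $\Omega\big(m+\min\{md,\sqrt{md^{k+1}}\}\big)$ | any | 6.1 |

Three consequences follow for unknown graphs, each up to logarithmic factors.

1. For $n\le d^k$, fitting a network and sampling from it is optimal, and it yields $n/d$ records. Even one record costs as much as learning, whereas it costs $\sqrt d$ when the graph is known.
2. Given an order, the best possible output size is $n^2/d^{k+1}$ for $d^{k+1/2}\le n\le d^{k+1}$.
3. With or without an order, an output of size $\Omega(n/\log n)$ becomes possible at $n=d^{k+1}$.

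We do not obtain a tight bound for every $m$. Given an order, our bounds differ by at most $\tilde O(d^{1/4})$ for $d^{k-1}<m<d^k$. Without an order, they differ for $d^{k-1}<m<d^{k+1}$.

## 2 PRELIMINARIES

Fix integers $k,\Delta\ge1$ and reals $\gamma\in(0,1/4]$ and $\alpha\in(0,1/3]$. The letters $C$ and $c$ denote positive constants that depend only on these, and may change between occurrences. We assume $\varepsilon\in(0,1]$.

In the upper bounds, $n,d\ge2$, $\delta\in(0,1/2)$, and
$$L=\ln(nd/\delta).$$
Their hypotheses force $n$ to exceed a large constant, so failure probabilities of $O(1/n)$ are negligible against $\alpha$. Running times assume real arithmetic and exact sampling from standard continuous distributions.

### 2.1 Differential Privacy

Two datasets are *neighbors* if they differ in one record. Two distributions are *$(\varepsilon,\delta)$-close* if the probability of every event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is *$(\varepsilon,\delta)$-private* if its outputs on neighbors are $(\varepsilon,\delta)$-close.

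We use the Laplace mechanism, the exponential mechanism, and composition [9]. In particular, $d$ adaptively chosen steps are together $(\varepsilon,\delta)$-private if each is $(\varepsilon_1,\delta/2d)$-private, where
$$\varepsilon_1=c\,\varepsilon/\sqrt{dL}. \tag{1}$$

We also need a standard fact about Gaussians.

**Fact 2.1.** *If $\|\Gamma^{-1/2}(u-u')\|_2\le a$ and $\|\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma^{-1/2}\|_F\le a$, where $a\le1/2$, then $N(u,\Gamma)$ and $N(u',\Gamma')$ are $(CaL,e^{-2L})$-close.*

Under either distribution, the log-likelihood ratio is a quadratic polynomial in standard Gaussians with $L^2$ norm $O(a)$. Such a polynomial has exponential tails at that scale, which gives the claim.

### 2.2 Bayesian Networks and Samplers

A Bayesian network on $\{0,1\}^d$ draws its attributes in a topological order. Attribute $i$ equals 1 with probability $f_i(x)$, which depends only on its parent set $\Pi_i$.

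Let $\mathcal B$ be the class of networks with in-degree at most $k$, out-degree at most $\Delta$, and $f_i\in[\gamma,1-\gamma]$. Let $\mathcal B_{\rm ord}$ contain those for which $1,\dots,d$ is a topological order. In any of these networks, an assignment to any $t$ attributes has probability at least $\gamma^t$.

*Definition 2.2 ($m$-sampler [6, 16]).* An algorithm $A$ is an *$m$-sampler* for a class if, for every $P$ in the class and $D\sim P^n$, the law of $A(D)$ is within total variation distance $\alpha$ of $P^m$.

This law includes the randomness of $D$. Every test and confidence interval therefore keeps its guarantee on the output, up to an additive $\alpha$. Privacy is required on all inputs, whether or not they follow the model.

### 2.3 Distances and Polynomials

Let $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance. The distance $H$ is a metric that does not increase under processing. It satisfies $H^2/2\le \mathrm{TV}\le H$ and $H^2\le\int(P-Q)^2/P$.

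Suppose that the $i$-th steps of two sequential processes have $H^2\le e_i$ after every history. Then the two processes have $H^2\le\sum_i e_i$, because their affinity $1-H^2/2$ is at least $\prod_i(1-e_i/2)$. We call this *subadditivity*.

For $F:\{0,1\}^d\to\mathbb R$, let $\partial_iF=F|_{x_i=1}-F|_{x_i=0}$.

**Lemma 2.3.** *Let $P\in\mathcal B$, let $F$ be a polynomial of degree at most $t\le k+1$, and take norms under $P$. Then:*

- *(a) $\sum_i\|\partial_iF\|_2^2\le C\|F\|_2^2$;*
- *(b) $\|F\|_\infty^2\le Cd^t\|F\|_2^2$;*
- *(c) if $k=1$, then $\|F\|_4\le C\|F\|_2$.*

The proof is in the appendix.

Call a sample *$t$-typical* for a distribution if, for every polynomial $F$ of degree at most $t$, the sample mean of $F^2$ is within a factor $\sqrt2$ of its expectation. The matrix Chernoff bound [17] applies to $N$ independent isotropic vectors in $\mathbb R^r$ of squared length at most $R$. It says that their empirical second moment matrix has spectrum in $[1/\sqrt2,\sqrt2]$, except with probability $2re^{-cN/R}$. So for any distribution satisfying (b), a sample of size at least $Cd^tL$ is $t$-typical except with probability $1/n$.

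## 3 SOLUTION OVERVIEW

Our samplers pass the sampling fluctuations of the real data on to the synthetic data. They add only the randomness needed to make up the difference between a sample of size $n$ and one of size $m$. That added randomness also provides privacy.

The idea is simplest when the graph is known. We fill the synthetic table one column at a time, dealing out values from real records that have the same parent values.

> **Algorithm 1: Swap**
>
> Let $u=\lfloor\gamma^k(n-m)/2\rfloor$. For each attribute $i$ in topological order, and each value $\pi$ of $\Pi_i$:
>
> 1. Let $M$ be the number of synthetic records with $\Pi_i=\pi$, and let $N=M+u$.
> 2. List the first $N$ real records with $\Pi_i=\pi$, or all of them if there are fewer. Let $K$ be the number with $x_i=1$.
> 3. Clamp $K$ to the interval $[\lceil\gamma N/2\rceil,\ N-\lceil\gamma N/2\rceil]$.
> 4. Fill an urn with $K$ ones and $N-K$ zeros. Deal one value to each of the $M$ synthetic records, without replacement.

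**Theorem 3.1.** *If $n\ge m+CL\sqrt{md}/\varepsilon$, then Swap is an $(\varepsilon,\delta)$-private $m$-sampler for the networks in $\mathcal B$ with a given graph.*

*Proof. Privacy.* Fix the earlier synthetic columns. Changing one real record affects at most two urns of column $i$, and changes each value of $K$ by at most one.

The dealt sequence is uniform given its number of ones $a$, whose law is
$$p_K(a)=\binom Ma\binom u{K-a}\Big/\binom NK.$$
With $z=KM/N-a$, direct calculation gives
$$\frac{p_{K+1}(a)}{p_K(a)}=\Big(1-\frac{z}{(N-K)u/N}\Big)\Big/\Big(1+\frac{z+M/N}{(K+1)u/N}\Big).$$
Clamping makes both inner denominators at least $\gamma u/2$. By Hoeffding's inequality for sampling without replacement, $|z|\le1+\sqrt{mL}$ under either law, except with probability $2e^{-2L}$.

Each column is therefore $(C\sqrt{mL}/u,\ 4e^{-2L})$-private. The first parameter is at most $\varepsilon_1$, so composition applies.

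*Accuracy.* Consider an ideal run that never clamps, and that extends short lists with fresh independent bits of the correct mean. Given all earlier real and synthetic columns, each of its urns holds $N$ independent bits of the correct mean. The dealt bits are then independent with that mean too. So the ideal output has law exactly $P^m$.

The two runs agree until a list is short or a clamp acts. In the ideal run, $M\sim\mathrm{Bin}(m,P(\pi))$, the number of matching real records is $\mathrm{Bin}(n,P(\pi))$, and $P(\pi)\ge\gamma^k$. The hypothesis gives $n-m\ge C\sqrt{nL}$ and $u\ge CL$. By Hoeffding's inequality and a union bound over at most $2^kd$ urns, the runs disagree with probability $O(1/n)$. □

When the graph is unknown, we cannot tell which records should share an urn. Our method then has three phases:

1. Privately fit a pilot network.
2. Estimate the pilot's error by a private regression on *all* candidate interactions, with exactly calibrated noise.
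3. Use that estimate to correct the synthetic records.

## 4 PRIVATE SAMPLING WITHOUT THE GRAPH

This section assumes $P\in\mathcal B_{\rm ord}$. Half of the records are used for the pilot, and half for the correction.

### 4.1 A First-Cut Solution

As in PrivBayes, we select each conditional distribution by the exponential mechanism, using a score of sensitivity $O(1/n)$.

**Lemma 4.1.** *There is a polynomial-time $(\varepsilon,\delta)$-private algorithm that returns functions $q_i$ with values in $[\gamma,1-\gamma]$, each depending on at most $k$ earlier attributes. Except with probability $O(1/n)$,*
$$\max_i\|f_i-q_i\|_\infty\le\eta:=C\Big(\sqrt{L/n}+\frac{L^{3/2}\sqrt d}{n\varepsilon}\Big).$$

*Proof.* The candidates for $q_i$ are the functions of at most $k$ earlier attributes, with values on a grid in $[\gamma,1-\gamma]$ of spacing $\Theta(1/n)$. The loss of a candidate $q$ is the largest absolute sample mean of
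$$(x_i-q(x))\,\mathbf 1[x_S=\pi],$$
over all sets $S$ of at most $2k$ earlier attributes and all values $\pi$. Run the exponential mechanism with budget $\varepsilon_1$.

There are $e^{O(L)}$ candidates and cells, and some candidate has population loss $O(1/n)$. By Hoeffding's inequality and the guarantee of the mechanism, every selected function has population loss $O(\sqrt{L/n}+L/(n\varepsilon_1))$.

Take $S$ to be the union of the attributes used by $f_i$ and $q_i$. The difference $f_i-q_i$ is constant on each cell of $S$, and each cell has probability at least $\gamma^{2k}$. The bound follows. □

By subadditivity, $m$ records drawn from the pilot have $H^2\le Cmd\eta^2$ from $P^m$. This gives an $m$-sampler when
$$n\ge C\big(Lmd+L^{3/2}d\sqrt m/\varepsilon\big). \tag{2}$$
To do better, we will replace the error $\eta^2$ by $\eta^4$.

### 4.2 Transferring Labels

We first solve a separate problem. Private points $x_1,\dots,x_n$ carry private binary labels $b_j$ with means $q(x_j)+g(x_j)$. The function $q$ is public, and $g$ is an unknown member of a public linear space $V$ of functions. We want to give public points $y_1,\dots,y_m$ independent labels with means $q'(y_l)+g(y_l)$, where $q'$ is also public. Both $q$ and $q'$ take values in $[\gamma,1-\gamma]$.

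Write $\|F\|_x^2$ and $\|F\|_y^2$ for the means of $F^2$ over the two sets of points. Given a parameter $R\ge1$, set
$$B=C\sqrt L,\qquad U=4B^2,\qquad s=\gamma\sqrt{2/\pi},\qquad K^*=\lfloor n/(64R)\rfloor .$$

**Stable regression.** Consider pairs $(\phi_j,w_j)$ with $\|\phi_j\|^2\le R$. Let
$$G=\sum_j\phi_j\phi_j^\top,\qquad J(\theta)=\sum_j\ell(w_j-\phi_j^\top\theta),$$
where $\ell$ is the Huber loss, whose derivative is the identity clipped to $[-U,U]$.

Call the pairs *$K$-regular* if both of the following hold:

- $G\succeq(n/4-KR)I$.
- $J$ has a minimizer $\hat\theta$ at which all but at most $K$ residuals have absolute value at most $U(1/2+16KR/n)$.

Let $\tau$ be the least $K$ for which the pairs are $K$-regular, capped at $K^*$.

**Lemma 4.2.** *If a dataset is $K$-regular with $K<K^*$, then every neighbor is $(K+1)$-regular. Both minimizers are unique, and they are within $\varrho=16U\sqrt R/n$ of each other. In particular, $\tau$ has sensitivity 1.*

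*Proof.* Remove the changed pair and the exceptional pairs. The remaining pairs have Gram matrix at least $(n/4-(2K+1)R)I\succ(n/8)I$. On the ball of radius $\varrho$ around $\hat\theta$, their residuals are at most
$$U\big(1/2+16(K+1)R/n\big)<U$$
in absolute value.

So both objectives $J$ and $J'$ are strongly convex on this ball, with modulus greater than $n/8$. Also $\|\nabla J'(\hat\theta)\|\le2U\sqrt R=n\varrho/8$. Hence $J'$ has positive outward derivative on the boundary of the ball. It therefore has a unique minimizer, which lies inside. The same holds for $J$.

The displayed residual bound and $G'\succeq G-RI$ give $(K+1)$-regularity. □

By uniqueness, $\tau$ can be computed from any minimizer of $J$, which is found by convex quadratic programming. In the algorithm below, $\nu$ is the standard normal density, and stopping means returning all zeros.

> **Algorithm 2: Transfer** (with budget $\varepsilon_0\le1$)
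>
> 1. Let $\phi$ list a basis of $V$ that is orthonormal in $\|\cdot\|_y$, and stop if none exists. Put $\phi_j=\phi(x_j)$ if $\|\phi(x_j)\|^2\le R$, and $\phi_j=0$ otherwise. Let $\Psi$ have rows $\phi(y_l)^\top$.
> 2. Draw $z_j$ from the density $\nu(z)\big(1+(b_j-q(x_j))\,z\,\mathbf 1[|z|\le B]/(2B)\big)$. Put $w_j=2Bz_j$.
> 3. Stop if $\tau=K^*$ or $\tau+\mathrm{Lap}(2/\varepsilon_0)>K^*/2$.
> 4. Draw $\tilde\theta\sim N(\hat\theta,\Gamma)$, where $\Gamma=(s^2/m)I-4B^2G^{-1}$.
> 5. Put $v=\Psi\tilde\theta+s(I-\Psi\Psi^\top/m)\xi$, where $\xi\sim N(0,I_m)$.
> 6. Return independent bits with means $q'(y_l)+\gamma\,\mathrm{sign}(v_l)$.

**Lemma 4.3.** *Suppose $R\le m$ and $n\ge C(Lm+L^2\sqrt{mR}/\varepsilon_0)$. Then Transfer is $(\varepsilon_0,e^{-2L})$-private in the pairs $(x_j,b_j)$.*

*Suppose further that*
$$\|F\|_\infty^2\le R\|F\|_y^2\quad\text{and}\quad\|F\|_x^2\ge\|F\|_y^2/4\qquad\text{for all }F\in V. \tag{3}$$
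*Let the $b_j$ be independent with means $q(x_j)+g(x_j)$, where $g\in V$ and $\|g\|_\infty\le\gamma/2$. Then the squared Hellinger distance between the output and independent bits with means $q'(y_l)+g(y_l)$ is at most*
$$C\Big(e^{-2L}+\sum_jg(x_j)^4+\sum_lg(y_l)^4\Big).$$

*Proof. Privacy.* Steps 1 and 2 treat each private record separately, so it suffices to compare neighboring lists of pairs $(\phi_j,w_j)$. Note that $K^*\ge CL/\varepsilon_0$.

If either list has $\tau=K^*$, then both have $\tau\ge K^*-1$. Both runs then stop, except with probability $e^{-2L}$.

Otherwise Step 3 costs $\varepsilon_0/2$, and $G,G'\succeq(n/8)I$. Since $n\ge CLm$, we have $32B^2/n\le s^2/(2m)$. Hence $\Gamma,\Gamma'\succeq (s^2/2m)I$. By Lemma 4.2 and $\|G-G'\|_F\le2R$,
$$\|\Gamma^{-1/2}(\hat\theta-\hat\theta')\|\le \frac{CL\sqrt{mR}}n,$$
$$\|\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma^{-1/2}\|_F\le\frac{2m}{s^2}\cdot4B^2\cdot\frac{128R}{n^2}\le\frac{16R}n .$$
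Fact 2.1 shows that Step 4 costs $(\varepsilon_0/2,e^{-2L})$. Steps 5 and 6 are post-processing.

*Accuracy.* Write $g=\phi^\top\theta$. By (3), no vector is zeroed in Step 1, and $G\succeq(n/4)I$.

Averaged over $b_j$, the density of $z_j$ is $\nu(z)(1+\mu z\mathbf 1[|z|\le B])$, where $\mu=g(x_j)/(2B)$. This density is at least $\nu/2$. With $z$ standard normal, its squared Hellinger distance from $N(\mu,1)$ is therefore at most
$$2\,\mathbb E\big(e^{\mu z-\mu^2/2}-1-\mu z\mathbf 1[|z|\le B]\big)^2\le4(e^{\mu^2}-1-\mu^2)+4\,\mathbb E\,z^2\mathbf 1[|z|>B].$$
The right side is at most $4g(x_j)^4+e^{-3L}$. Within the claimed error, we may thus assume that the $w_j$ are independent with laws $N(\phi_j^\top\theta,4B^2)$.

The ordinary least squares estimate then has law $N(\theta,4B^2G^{-1})$. Its residuals are centered Gaussians of variance at most $4B^2$. Except with probability $e^{-2L}$, they are all at most $U/2$ in absolute value. In that case the estimate equals $\hat\theta$ and $\tau=0$, so Step 3 stops with probability at most $e^{-2L}$.

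We may therefore analyze the procedure that always uses least squares and never stops. For that procedure,
$$\tilde\theta\sim N\big(\theta,(s^2/m)I\big)$$
exactly. Since $\Psi\Psi^\top/m$ is an orthogonal projection, $v\sim N(\Psi\theta,s^2I)$.

The output bits are thus independent. Writing $\Phi$ for the normal distribution function, their means are
$$q'(y_l)+\gamma\big(2\Phi(g(y_l)/s)-1\big)=q'(y_l)+g(y_l)+O(|g(y_l)|^3).$$
The target means lie in $[\gamma/2,1-\gamma/2]$, so this last discrepancy contributes at most $C\sum_l g(y_l)^6$. □

### 4.3 An Improved Solution

The pilot may have chosen the wrong parents. Even so, its error $f_i-q_i$ is a polynomial of degree at most $k$, and Transfer needs nothing more.

**Theorem 4.4.** *Let $\varepsilon\ge1/d$. There is a polynomial-time $(\varepsilon,\delta)$-private $m$-sampler for $\mathcal B_{\rm ord}$ whenever (2) holds or*
$$n\ge C\Big(Lm+L^3\sqrt{(m+d^k)\,d^{k+1}}\big/\varepsilon\Big). \tag{4}$$

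*Proof.* Only (4) remains. Put $R=Cd^k$. Increase $m$ to at least $CRL$ if necessary, and discard the extra records at the end. By (4), the size condition of Lemma 4.3 holds with $\varepsilon_0=\varepsilon_1$.

Fit the pilot on the first half of the data. For $i=1,\dots,d$, generate synthetic column $i$ by running Transfer on the second half, with the following inputs:

- The points $x_j$ and $y_l$ are the first $i-1$ attributes of the real and synthetic records.
- The labels are the real values of attribute $i$.
- The space $V$ consists of the polynomials of degree at most $k$, and $q=q'=q_i$.

The earlier synthetic columns are outputs of earlier private steps. Privacy follows by composition.

For accuracy, fix a pilot satisfying Lemma 4.1. Reveal the run in rounds. Round $i$ reveals synthetic column $i$, and then real column $i$ from its conditional law given everything revealed.

Call a history *good* if the real and synthetic prefixes are both $k$-typical for $P$. At a good history, Lemma 2.3(b) gives (3). The next real labels are independent with means $f_i(x_j)$, because the algorithm has not yet read that column. Lemma 4.3 therefore puts the next synthetic column within squared Hellinger distance
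$$\beta=C(e^{-2L}+n\eta^4)$$
of its correct conditional law.

We compare three processes, which differ only in how synthetic columns are drawn:

- $\mathsf R$ is the actual run.
- $\mathsf I$ always uses the correct conditional law, so its output is exactly $P^m$.
- $\mathsf M$ follows $\mathsf I$ at good histories and $\mathsf R$ at bad ones.

Subadditivity gives $\mathrm{TV}(\mathsf R,\mathsf M)\le\sqrt{d\beta}$. Couple $\mathsf M$ and $\mathsf I$ so that they agree until the first bad history. The synthetic records cause that history with probability at most $1/n$, since they are independent draws from $P$ under $\mathsf I$. The real records cause it with probability at most $1/n+\sqrt{d\beta}$, since they are independent draws from $P$ under $\mathsf R$. Hence
$$\mathrm{TV}(\mathsf R,\mathsf I)\le2\sqrt{d\beta}+2/n.$$

Finally,
$$d\beta\le C\Big(\frac1{n^2}+\frac{dL^2}n+\frac{d^3L^6}{n^3\varepsilon^4}\Big).$$
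Condition (4) gives $n\ge CL^3d^{3/2}/\varepsilon$. Together with $\varepsilon\ge1/d$, this makes $d\beta$ smaller than any prescribed constant. □

## 5 EXTENSION TO UNKNOWN ORDERS

Without a topological order, the conditional probabilities of a column need not have low degree. The log-likelihood ratio of two networks still has degree at most $k+1$. We therefore correct whole records instead of columns.

**Theorem 5.1.** *Let $\varepsilon$ be constant, and let $C$ depend on it. There is an $(\varepsilon,\delta)$-private $m$-sampler for $\mathcal B$ whenever*
$$n\ge C\min\{Lmd,\ Lm+L^3d^{k+1}\}.$$

*Proof. The pilot.* We use private hypothesis selection [4]. Suppose that a finite class $\mathcal H$ has a member within total variation distance $1/8$ of the sampled distribution. Then an $(\varepsilon,0)$-private algorithm, given $O(\log|\mathcal H|)$ samples, returns a member within distance $1/2$ with probability at least $1-\alpha/4$.

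Split the first half of the data into $CdL$ blocks of equal size $b$, and treat each block as one sample. Let $\mathcal H$ consist of the distributions $Q^b$, for networks $Q\in\mathcal B$ whose tables lie on a grid of spacing $\Theta(1/(nd))$. Then $\log|\mathcal H|=O(dL)$, and some member is within $O(b/n)\le1/8$ of $P^b$.

We obtain $Q\in\mathcal B$ with $\mathrm{TV}(P^b,Q^b)\le1/2$. This gives $(1-H^2(P,Q)/2)^b\ge1/2$, and so
$$H^2(P,Q)\le\kappa:=CdL/n .$$
If $n\ge CLmd$, sampling from $Q$ suffices. From now on, assume the second bound on $n$.

*The pilot's error.* Let $h=\ln(P/Q)$, and take norms under $Q$. Each $\partial_ih$ depends on $O(1)$ attributes, so $\|\partial_ih\|_\infty\le C\|\partial_ih\|_2$. Lemma 2.3(a) gives
$$\|h\|_\infty\le\|h\|_2+\sum_i\|\partial_ih\|_\infty\le C\sqrt d\,\|h\|_2 .$$
Consequently,
$$\kappa\ge\mathbb E_Q(e^{h/2}-1)^2\ge c\,\mathbb E_Q\min(h^2,1)\ge\frac{c\|h\|_2^2}{1+Cd\|h\|_2^2}.$$
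Since $d\kappa$ is below any prescribed constant, we get $\|h\|_2^2\le C\kappa$ and $\|h\|_\infty^2\le Cd\kappa\le\gamma^2$.

Thus $\mathbb E_Qh^4\le Cd\kappa^2$. When $k=1$, Lemma 2.3(c) improves this to $C\kappa^2$. For every $k\ge1$, it follows that
$$n\,\mathbb E_Qh^4\le Cd^{k+1}L^2/n, \tag{5}$$
which is below any prescribed constant.

*The correction.* For each record in the second half, toss a fair coin $b_j$. If $b_j=0$, replace the record by a fresh draw from $Q$. The resulting points $x_j$ are independent draws from $(P+Q)/2$. Given these points, the labels are independent with means
$$\frac1{1+e^{-h(x_j)}}=\frac12+\frac{h(x_j)}4+O(|h(x_j)|^3).$$

Put $R=Cd^{k+1}$, and draw $m'=8\max\{m,\lceil CRL\rceil\}$ public points $y_l$ from $Q$. Run Transfer with $\varepsilon_0=\varepsilon$, $q=1/2$, $q'=1/4$, and $V$ the polynomials of degree at most $k+1$. Output the first $m$ public points that receive label 1, or an arbitrary table if there are fewer.

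The size condition of Lemma 4.3 holds because $L^2\sqrt{m'R}\le Lm'+L^3R$. So the algorithm is private.

Except with probability $2/n$, both sets of points are $(k+1)$-typical for their distributions. Since $(P+Q)/2\ge Q/2$, condition (3) then holds. Apply Lemma 4.3 with $g=h/4$, and note that $1/4+h/4=e^h/4+O(h^2)$. The output labels are within squared Hellinger distance
$$C\Big(e^{-2L}+\sum_jh(x_j)^4+\sum_lh(y_l)^4\Big)$$
of independent bits with means $e^{h(y_l)}/4$. This bound also covers the cubic error in the input labels. Its expectation is small by (5) and $P\le2Q$.

With means exactly $e^h/4=P/(4Q)$, the procedure is rejection sampling. The accepted points are independent draws from $P$. Their number is $\mathrm{Bin}(m',1/4)$, which is at least $m$ except with probability $1/n$. □

## 6 LOWER BOUND

Sections 4 and 5 spend privacy budget on all $\Theta(d^{k+1})$ candidate interactions. One would expect a better algorithm to select the few that matter. Our main theorem rules this out.

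**Theorem 6.1.** *Let $d$ exceed a sufficiently large constant, and let $0\le\delta\le c/n$. Every $(\varepsilon,\delta)$-private $m$-sampler for $\mathcal B_{\rm ord}$ satisfies*
$$n\ge c\Big(m+\min\big\{md,\ \sqrt{m\,d^{k+1}}/\varepsilon\big\}\Big).$$
*This holds even for networks whose connected components have at most $k+1$ attributes.*

The proof plants many interactions, each too weak to be detected. A sampler must respond to them. Since it cannot tell them from chance fluctuations, it must respond to fluctuations in the other candidate interactions as well. Together, these responses reveal an individual record.

*Proof.* To see that $n\ge cm$, we may assume that $m$ is large. Compare the uniform distribution with the one in which the first attribute has mean $1/2+C/\sqrt m$. Their $m$-fold products are at total variation distance at least $0.9$. Their $n$-fold products must then be at distance at least $0.9-2\alpha$, which forces $n\ge cm$.

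We now prove the second term.

*Step 1: The hard instances.* Write $\chi_T(x)=\prod_{i\in T}(2x_i-1)$. For a small constant $c_1\le1/2$, set
$$r=\Big\lfloor\frac d{2(k+1)}\Big\rfloor,\qquad\theta=\frac{c_1}{\sqrt{\max(n,m)}},\qquad\mu=\frac{\theta\sqrt m}4 .$$
If $r\mu^2$ is below a given constant, then $\max(n,m)\ge cmd$. For large $d$ this means $n\ge cmd$, and we are done. So assume that $r\mu^2$ exceeds a large constant.

Choose a uniformly random sequence $T_1,\dots,T_r$ of disjoint $(k+1)$-subsets of the attributes. Choose independent uniform signs $\sigma_1,\dots,\sigma_r$. For $0\le j\le r$, define
$$P_j(x)=2^{-d}\prod_{i\le j}\big(1+\theta\sigma_i\chi_{T_i}(x)\big).$$
Each $P_j$ lies in $\mathcal B_{\rm ord}$: make the last attribute of $T_i$ a child of the other $k$.

*Step 2: A test on the output.* For a table $Y=(y_1,\dots,y_m)$, let
$$\zeta_T(Y)=\sin\Big(m^{-1/2}\sum_l\chi_T(y_l)\Big),\qquad Z(Y)=\frac1{r\mu}\sum_{i=1}^r\sigma_i\zeta_{T_i}(Y).$$
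Under either $P_0^m$ or $P_r^m$, the summands of $Z$ are independent, so $\operatorname{Var}Z\le1/(r\mu^2)$.

Under $P_0^m$, we have $\mathbb EZ=0$. Under $P_r^m$,
$$\mathbb E\,\sigma_i\zeta_{T_i}=\operatorname{Im}\big(\cos m^{-1/2}+\mathrm i\,\theta\sin m^{-1/2}\big)^m .$$
This power has modulus at least $(1-1/(2m))^m\ge1/2$. Its argument, $m\arctan(\theta\tan m^{-1/2})$, lies in $[\frac\pi4\theta\sqrt m,\frac\pi2]$. Its imaginary part is therefore at least $\mu$, and $\mathbb EZ\ge1$.

Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals 0 below $1/3$ and 1 above $2/3$, with $|\omega'|,|\omega''|\le C_0$. Let $A$ be the sampler. Define
$$a_j=\mathbb E\,\omega\big(Z(A(X))\big),\qquad X\sim P_j^n,$$
where the expectation also covers the sets and signs.

Accuracy and Chebyshev's inequality give $a_r-a_0\ge1-2\alpha-18/(r\mu^2)\ge1/4$. So for some $j$,
$$a_j-a_{j-1}\ge1/(4r). \tag{6}$$
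Fix all $(T_i,\sigma_i)$ with $i\ne j$ so that (6) still holds conditionally.

Now $T=T_j$ is uniform over the family $\mathcal T$ of $(k+1)$-subsets of the unused attributes. At least $d/2$ attributes are unused, so $p=|\mathcal T|\ge cd^{k+1}$. Under $P_{j-1}$, the functions $\chi_T$ for $T\in\mathcal T$ are orthonormal and have mean zero.

*Step 3: The sampler responds to a typical candidate.* From here on, $X=(x_1,\dots,x_n)\sim P_{j-1}^n$ and $Y=A(X)$. Both are independent of $T$ and of $\sigma=\sigma_j$. Put
$$\Lambda_{T,u}=\prod_{b=1}^n\big(1+u\chi_T(x_b)\big),$$
and let $Z_0(Y)$ be $Z(Y)$ without its $j$-th summand. By a change of measure, (6) reads
$$\mathbb E\Big[(\Lambda_{T,\sigma\theta}-1)\ \omega\Big(Z_0+\frac{\sigma\zeta_T}{r\mu}\Big)\Big]\ge\frac1{4r}.$$

Expand $\omega$ to first order around $Z_0$. Since $\mathbb E|\Lambda_{T,\sigma\theta}-1|\le2$, the remainder contributes at most $C_0/(r\mu)^2\le1/(16r)$.

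The term $\omega(Z_0)$ does not depend on $(T,\sigma)$. It therefore contributes at most $\|\bar\Lambda-1\|_2$, where $\bar\Lambda=\mathbb E_{T,\sigma}\Lambda_{T,\sigma\theta}$. With $(T',\sigma')$ an independent copy of $(T,\sigma)$, orthonormality gives
$$\mathbb E\bar\Lambda^2=\mathbb E\big(1+\theta^2\sigma\sigma'\mathbf 1[T=T']\big)^n\le1+\frac{e^{n\theta^2}-1}p\le1+\frac{2c_1^2}p .$$
Because $p\ge cd^2$, this contribution is at most $1/(16r)$ for small $c_1$.

So the linear term contributes at least $1/(8r)$. Averaging it over $\sigma$ yields
$$\mathbb E\Big[\tfrac12(\Lambda_{T,\theta}-\Lambda_{T,-\theta})\,\zeta_T(Y)\,\omega'(Z_0(Y))\Big]\ge\mu/8 . \tag{7}$$

*Step 4: One record carries part of the response.* Define
$$w_{T,b}=\frac1{2\theta}\int_{-\theta}^{\theta}\prod_{b'\ne b}\big(1+u\chi_T(x_{b'})\big)\,du .$$
This weight is nonnegative and does not depend on $x_b$. It satisfies $\mathbb Ew_{T,b}=1$ and $\mathbb Ew_{T,b}^2\le(1+\theta^2)^n\le2$.

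Integrating the derivative of $\Lambda_{T,u}$ in $u$ gives
$$\tfrac12(\Lambda_{T,\theta}-\Lambda_{T,-\theta})=\theta\sum_b\chi_T(x_b)\,w_{T,b}.$$
By (7), there is an index $b$ for which the statistic
$$W(X,Y)=\omega'(Z_0(Y))\sum_{T\in\mathcal T}w_{T,b}\,\zeta_T(Y)\,\chi_T(x_b)$$
satisfies
$$\mathbb EW(X,Y)\ge\frac{p\mu}{8n\theta}=\frac{p\sqrt m}{32n}. \tag{8}$$

*Step 5: Privacy limits the response.* Let $X'$ be $X$ with $x_b$ replaced by an independent copy, and put $W'=W(X,A(X'))$. In $W'$, the record $x_b$ is independent of all the coefficients of $\chi_T(x_b)$. Hence $\mathbb EW'=0$ and $\mathbb EW'^2\le2C_0^2p$.

Given $X$ and $X'$, the function $W(X,\cdot)$ is bounded in absolute value by $M=C_0\sum_Tw_{T,b}$, and $\mathbb EM=C_0p$. Apply privacy to its positive and negative parts, and then average over $X$ and $X'$:
$$\mathbb EW\le\mathbb EW'+(e^\varepsilon-1)\,\mathbb E|W'|+2\delta\,\mathbb EM\le C\varepsilon\sqrt p+2C_0\delta p .$$
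For $\delta\le1/(128C_0n)$, the last term is at most half of the right side of (8). Therefore $n\ge c\sqrt{mp}/\varepsilon$, as required. □

The proof uses accuracy only through the test $\omega(Z)$, and its instances consist of disjoint groups of $k+1$ attributes. The theorem therefore also applies to forests and Ising models, with $k=1$, and to models of treewidth $k$.

## 7 CONCLUDING REMARKS

Selecting a few marginals is nearly optimal for learning a distribution, and for releasing up to $d^{k-1}$ records that behave like a real sample. A table of nearly full size needs more. For the networks studied here and constant $\varepsilon$, it takes $\tilde\Theta(d^{k+1})$ real records, however the algorithm is designed. Public knowledge of the graph reduces this to $\tilde O(d)$.

Three questions remain open. The first is to close the gaps stated in Section 1.2. The second is whether $(1-o(1))n$ records can be released at the threshold $\tilde\Theta(d^{k+1})$, where we obtain $\Omega(n/\log n)$. The third is whether the bound on out-degree can be removed from Theorems 4.4 and 5.1. The proof of Theorem 3.1 does not use it.

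## APPENDIX: PROOF OF LEMMA 2.3

(a) Join two attributes if they lie in a common set $\{i\}\cup\Pi_i$. This graph has degree at most $k(\Delta+1)$, so it has a proper coloring with $O(1)$ colors.

Condition on all attributes outside one color class. The attributes inside it are then independent. Each takes either value with probability at least $\gamma^{\Delta+1}/2$, because it appears in at most $\Delta+1$ factors of $P$.

Expand $F$ in the orthonormal product basis of this conditional distribution. Summing over $i$ in the class gives
$$\sum_i\operatorname{Var}(x_i)\,\mathbb E(\partial_iF)^2=\sum_S|S|\,\hat F(S)^2\le t\,\mathbb EF^2 .$$
Average over the conditioning and sum over the colors.

(b) We use induction on $t$, the case $t=0$ being trivial. Some point has $|F|\le\|F\|_2$, and every other point is reached from it by changing each attribute at most once. By the induction hypothesis, Cauchy–Schwarz and (a),
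$$\|F\|_\infty\le\|F\|_2+\sum_i\|\partial_iF\|_\infty\le\|F\|_2+Cd^{(t-1)/2}\sum_i\|\partial_iF\|_2\le Cd^{t/2}\|F\|_2 .$$

(c) Number the attributes in topological order. When $k=1$, every $f_i$ is affine. Write
$$F=F_0+x_dF_d=(F_0+f_dF_d)+(x_d-f_d)F_d,$$
where $F_0$ and $F_d$ do not involve $x_d$. The first bracket has degree at most $t$.

Iterating gives $F=\mathbb EF+\sum_i(x_i-f_i)F_i$, where $F_i$ has degree at most $t-1$ in the attributes before $i$. The summands are martingale differences, so
$$\|F\|_2^2\ge\gamma(1-\gamma)\sum_i\|F_i\|_2^2.$$
The Burkholder and Minkowski inequalities give $\|F-\mathbb EF\|_4^2\le C\sum_i\|F_i\|_4^2$. Induction on $t$ completes the proof. □
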